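# LEAST SQUARES AGGREGATION OF SPECTRAL ESTIMATES, ONE WEIGHT AT A TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bunea, Ombao and Auguste (2006) estimate a log spectrum from $M$ independent signals, each observed at $n$ frequencies, by leave-one-out least squares aggregation. Their main theorem is an oracle inequality with leading constant one and remainder $\sigma^2(M-1)/n$. We prove it, with the same constants, by a short induction on the number of weights. The last weight fits the data exactly in one direction, at a cost of at most $\sigma^2$. Discarding that direction leaves a problem of the same kind with one weight fewer. The proof is self-contained and uses no orthonormal basis, hat matrix, trace or rank. The elimination step is classical and goes back to Laplace.

*Keywords:* Linear aggregation; Oracle inequality; Least squares; Successive elimination; Log periodogram.

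## 1. Introduction

Suppose that one stationary process has been recorded several times, independently, and that its spectrum is to be estimated. Repeated electroencephalograms and seismic recordings of similar events are commonly modelled in this way. Each recording yields its own estimate, and some of these may be poor. It is therefore natural to let the data decide how the estimates should be combined.

We work in the framework of Bunea, Ombao and Auguste (2006), henceforth BOA. There are $M\ge 2$ signals of even length $T$. Put $n=T/2-1$ and $\nu_k=k/T$. Let $Y_k^{(m)}$ be the log periodogram of signal $m$ at $\nu_k$, corrected for bias by adding Euler's constant. Writing $f$ for the log spectrum, BOA adopt the usual large sample model

$$
Y_k^{(m)}=f(\nu_k)+\varepsilon_k^{(m)},\qquad 1\le k\le n,\quad 1\le m\le M, \tag{1.1}
$$

with independent errors of mean zero and variance $\sigma^2=\pi^2/6$. Their theorem is a statement about this model.

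We use only two properties of (1.1). The error vectors $\varepsilon^{(1)},\dots,\varepsilon^{(M)}$ are independent, and each of them satisfies

$$
E\langle\varepsilon,w\rangle^2\le\sigma^2|w|^2\qquad\text{for every } w\in\mathbb R^n. \tag{1.2}
$$

Here $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm. In model (1.1), condition (1.2) holds with equality, because the variances of independent variables add.

BOA show that least squares aggregation performs as well as the best linear combination of the initial estimates, up to a remainder $\sigma^2(M-1)/n$. Our purpose is to derive this directly from the least squares criterion, without the theory of the linear model.

Section 2.1 recalls the estimator. Section 2.2 reviews the existing proofs, states the theorem and explains what is simplified. Section 2.3 recovers the consequence for rates of convergence, and Section 3 concludes. The induction is in the Appendix.

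## 2. Least squares aggregation

### 2.1. The algorithm.

We identify a function with the vector of its values at $\nu_1,\dots,\nu_n$, so that the empirical norm is given by $\|x\|_n^2=|x|^2/n$. Let $J_{-m}=\{1,\dots,M\}\setminus\{m\}$, and let $\mathbb R^{M-1}_{-m}$ be the set of real weight vectors indexed by $J_{-m}$. The procedure of BOA has three steps.

1. From each $Y^{(j)}$ alone, construct an estimate $\widehat f_j$ by any method.
2. For each $m$, write $f_\lambda=\sum_{j\in J_{-m}}\lambda_j\widehat f_j$. The partial aggregate $\widetilde f^{(m)}$ is an $f_\lambda$ that minimizes $\|Y^{(m)}-f_\lambda\|_n^2$ over $\lambda\in\mathbb R^{M-1}_{-m}$.
3. Return $\widehat f=M^{-1}\sum_{m=1}^M\widetilde f^{(m)}$.

The estimates may be linearly dependent, and $M$ may exceed $n$. Any minimizing weights may be used in Step 2.

### 2.2. The linear aggregation bound.

The problem of competing with the best linear combination of given estimators was formulated by Nemirovski (2000). For $M\le n$, the optimal remainder has order $M/n$; see Tsybakov (2003) for random design and Bunea, Tsybakov and Wegkamp (2007) for fixed design. Bellec (2018) and Peng (2026) study aggregation of affine estimators computed from the same data as the weights. That difficulty does not arise here, since Step 2 leaves out $\widehat f_m$.

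BOA prove their bound by choosing an orthonormal basis of the span of the estimates. They expand the projections of both the data and $f$ in this basis, and compute the mean and variance of each empirical coefficient.

The simplest earlier proof known to us is the textbook matrix version of this calculation. Its conclusion is recorded in Rigollet and Tsybakov (2011, Lemma 3.1 of the arXiv version) as a consequence of the Pythagorean theorem. If the estimates are held fixed, $S$ is their span and $P$ is the orthogonal projector onto $S$, then

$$
E|PY-f|^2=|Pf-f|^2+\sigma^2\operatorname{tr}(P^\top P)=\min_{h\in S}|h-f|^2+\sigma^2\dim S. \tag{2.1}
$$

This line rests on four earlier results:

- The least squares fit is a linear function $PY$ of the data, with residual orthogonal to $S$.
- The matrix $P$ is symmetric and idempotent.
- The mean of a quadratic form in the noise is a trace.
- The trace of $P$ equals $\dim S$, which is at most the number of estimates.

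Our proof of the following theorem uses none of them.

**Theorem 2.1** (BOA). *Let the error vectors in (1.1) be independent and satisfy (1.2). Then the following hold for every $n$, every $f$ and arbitrary initial estimates.*

*(a) For $m=1,\dots,M$,*

$$
E\|\widetilde f^{(m)}-f\|_n^2\le\inf_{\lambda\in\mathbb R^{M-1}_{-m}}E\|f_\lambda-f\|_n^2+\sigma^2\frac{M-1}{n}.
$$

*(b) The final estimate satisfies*

$$
E\|\widehat f-f\|_n^2\le\frac1M\sum_{m=1}^M\ \inf_{\lambda\in\mathbb R^{M-1}_{-m}}E\|f_\lambda-f\|_n^2+\sigma^2\frac{M-1}{n}.
$$

Part (a) is proved in the Appendix. Part (b) follows as in BOA. Convexity of the square gives

$$
\|\widehat f-f\|_n^2\le \frac1M\sum_{m=1}^M\|\widetilde f^{(m)}-f\|_n^2,
$$

and we take expectations and apply (a) to each term.

*Remark 1.* The only geometric input to the proof is the identity $|x|^2=\langle x,v\rangle^2+|x-\langle x,v\rangle v|^2$ for a single unit vector $v$. We never construct the best approximation to $f$ or compute the mean of the aggregate. The factor $M-1$ simply counts the induction steps.

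The simplification is thus in what has to be proved or known. For a reader who takes the four results above for granted, (2.1) remains shorter on the page, and it gives an equality. The induction replaces both (2.1) and the proofs of those results.

*Remark 2.* It matters that (1.2) is an inequality. Removing a direction from white noise produces correlated errors with a singular covariance matrix, so the assumptions of (1.1) cannot serve as an induction hypothesis. Condition (1.2) survives the removal. As a by-product, the errors within a signal need not be centred, uncorrelated or of equal variance. The projection argument can also be adapted to this generality.

*Remark 3.* Eliminating one unknown from a least squares problem, by removing its direction from the data and from the other regressors, is an old idea. Laplace (1820) used it, with the same splitting of the square, to find the error distribution of a single coefficient; see the translation and commentary of Langou (2009). It is a step of the modified Gram–Schmidt algorithm, and the one-regressor case of the partialling out of Yule (1907), Frisch and Waugh (1933) and Lovell (1963).

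What we add is only the observation that, under (1.2), the oracle inequality itself passes through this step. We have not seen it proved in this way, although for so classical a bound an earlier occurrence cannot be excluded.

### 2.3. Rate of convergence of the final estimate.

For completeness we recover BOA's application: two good initial estimates suffice to make the final estimate good.

**Corollary 2.2** (BOA). *Fix $M$ and $\alpha>0$. Suppose that $E\|\widehat f_l-f\|_n^2=O(n^{-2\alpha/(2\alpha+1)})$ for two distinct indices $l=l_1,l_2$. Then $E\|\widehat f-f\|_n^2=O(n^{-2\alpha/(2\alpha+1)})$.*

*Proof.* Each $J_{-m}$ contains $l_1$ or $l_2$. Give that index weight one and all the others weight zero. Theorem 2.1(b) then yields

$$
E\|\widehat f-f\|_n^2\le\max_{l\in\{l_1,l_2\}}E\|\widehat f_l-f\|_n^2+\sigma^2\frac{M-1}{n},
$$

and $n^{-1}\le n^{-2\alpha/(2\alpha+1)}$. ■

Steps 2 and 3 do not involve $\alpha$. Hence, if two of the initial estimates attain this rate adaptively over a smoothness class, so does $\widehat f$.

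## 3. Conclusion

The oracle inequality of BOA can be proved by accounting for one weight at a time. Each weight reproduces the noise in at most one direction, which costs at most $\sigma^2/n$ in empirical risk. Removing that direction increases neither the noise level nor the error of any competing combination. After $M-1$ removals there is nothing left to fit.

## Appendix

**Proof of Theorem 2.1(a).** Let $f,a_1,\dots,a_d\in\mathbb R^n$ be non-random, and let $Y=f+\varepsilon$, where $\varepsilon$ satisfies (1.2). Among the linear combinations of $a_1,\dots,a_d$, let $u$ be one nearest to $Y$, and let $h$ be any non-random one. We show by induction on $d$ that

$$
E|u-f|^2\le|h-f|^2+d\sigma^2. \tag{A.1}
$$

If $d=0$, then $u=h=0$ and (A.1) holds. For $d\ge1$, put $v=a_d/|a_d|$, or $v=0$ if $a_d=0$. For $x\in\mathbb R^n$ write $x'=x-\langle x,v\rangle v$. The map $x\mapsto x'$ is linear, $a_d'=0$, and expanding the square gives

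$$
|x|^2=\langle x,v\rangle^2+|x'|^2. \tag{A.2}
$$

The least squares criterion therefore splits as

$$
\Big|Y-\sum_{j\le d}c_ja_j\Big|^2=\Big\langle Y-\sum_{j\le d}c_ja_j,\;v\Big\rangle^2+\Big|Y'-\sum_{j<d}c_ja_j'\Big|^2.
$$

The weight $c_d$ is absent from the second term. Whatever the other weights are, it can be chosen to make the first term zero. So at a minimum the first term vanishes and the second is minimal. That is, $\langle u-f,v\rangle=\langle\varepsilon,v\rangle$, and $u'$ is a combination of $a_1',\dots,a_{d-1}'$ nearest to $Y'=f'+\varepsilon'$.

The induction hypothesis applies to this smaller problem. Indeed, $h'$ is a non-random combination of $a_1',\dots,a_{d-1}'$, and $\varepsilon'$ satisfies (1.2), since

$$
E\langle\varepsilon',w\rangle^2=E\langle\varepsilon,w'\rangle^2\le\sigma^2|w'|^2\le\sigma^2|w|^2.
$$

Using (A.2) in the first and last steps, we obtain

$$
\begin{aligned}
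E|u-f|^2&=E\langle\varepsilon,v\rangle^2+E|u'-f'|^2\\
&\le\sigma^2+|h'-f'|^2+(d-1)\sigma^2\\
&\le|h-f|^2+d\sigma^2,
\end{aligned}
$$

which is (A.1).

Now fix $m$ and $\lambda$, and condition on all the signals except the $m$-th. This fixes the $\widehat f_j$, $j\in J_{-m}$, and by independence leaves the law of $\varepsilon^{(m)}$ unchanged. Apply (A.1) to these $d=M-1$ vectors, with $Y=Y^{(m)}$, $u=\widetilde f^{(m)}$ and $h=f_\lambda$. Taking expectations and dividing by $n$ gives

$$
E\|\widetilde f^{(m)}-f\|_n^2\le E\|f_\lambda-f\|_n^2+\sigma^2\frac{M-1}{n}.
$$

All the integrands are non-negative, so no moment assumption on the estimates is needed. Since $\lambda$ was arbitrary, (a) follows. ■
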